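\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GIC}{\mathrm{GIC}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\ub}{\underline{\beta}}

\begin{document}

\title{The Phase Diagram of Model Selection in High-Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How heavily must an information criterion penalize model size, and how strong must the signals be, for the true generalized linear model to be identified among $p$ covariates? Fan and Tang (2013) proposed a phase diagram in which the penalty is a power of $\log p$ set by the tails of the response. We determine the diagram for fixed designs with bounded sparse eigenvalues, $s$ true covariates and entries bounded by $M$. For every non-Gaussian family, the generalized information criterion (GIC) needs, in the worst case, both its penalty and the signal strength $n\bmin^2$ to be of order $\log p+\min\{s,s^2M^2/n\}$. Our main result removes the second term. A stepwise search with a recursively corrected deviance runs in polynomial time and recovers the true model at the optimal strength $n\bmin^2\ge C\log p$ whenever $sM^2\le n^{1-\zeta}$, for any fixed $\zeta>0$. For logistic regression with $sM^2\ge 4n$, no method can remove that term. When the covariates are bounded and $p$ grows exponentially, our sparsity requirement follows from the eigenvalue condition, so generalized linear models can be selected at the same rate, and over the same range of sparsity, as Gaussian linear models.
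\end{abstract}

\section{Introduction}

Binary and count responses with a very large number of candidate covariates are common in genetics, medicine and finance. Penalized likelihood methods (Fan and Li, 2001; Zhang, 2010) reduce such data to a sequence of candidate models. One of them is then usually chosen by minimizing
\[
\text{deviance}+a_n\times\text{number of covariates}.
\]
In fixed dimension the BIC choice $a_n=\log n$ identifies the true model (Wang, Li and Tsai, 2007). When the number $p$ of covariates exceeds the sample size $n$, penalties involving $\log p$ are used (Chen and Chen, 2008, 2012).

Fan and Tang (2013) asked for the range of valid $a_n$ in generalized linear models with a fixed design and $\log p=O(n^\kappa)$. Their answer depends on the tails of the response: $a_n$ should dominate $\sqrt{\log p}$ for bounded responses and $\log p$ for sub-Gaussian ones. Their theory covers small models and strong signals. For binary responses the number $s$ of true covariates is at most of order $n^{1/8}$, and the smallest nonzero coefficient $\bmin$ must satisfy $n\bmin^2\gg s\sqrt{n\log p}$.

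Much more is known for the Gaussian linear model. Under a sparse eigenvalue condition, the true model can be found in polynomial time when $n\bmin^2\ge C\log p$, with $s$ as large as a multiple of $n/\log p$ (Zhang, 2010; Zhang, 2011). To our knowledge, no comparable result exists for logistic or Poisson regression. Some results require the stronger signal $n\bmin^2\gtrsim s\log p$ (Barber and Drton, 2015). Loh and Wainwright (2017) and Lee, Chae and Martin (2025) reach the optimal signal strength, but need $n$ to be at least of order $s^3\log p$. It has not been clear whether restrictions of this kind belong to the proofs, to the likelihood, or to the problem itself.

We settle this question, up to factors $n^{o(1)}$ in the sparsity, in the setting of Fan and Tang. Let $M$ bound the entries of the standardized design, and put
\begin{equation}\label{eq:B}
B_n=\min\{s,\ s^2M^2/n\}.
\end{equation}
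We first show that the worst-case order of the penalty and of the signal strength needed by the GIC is $\log p+B_n$ for every non-Gaussian family. The term $B_n$ comes from the skewness of the response, and light tails do not reduce either term. Our main theorem then shows that a corrected criterion needs only $\log p$ as long as $sM^2\le n^{1-\zeta}$. It does not assume that the true model lies on a solution path. Finally, for binary responses and $sM^2\ge4n$, every method needs $\log p+B_n$. Section~\ref{sec:ex} displays the resulting three phases.

The term $B_n$ is an incidental parameter bias in the sense of Neyman and Scott (1948). Its counterpart for a known model is the barrier $s\asymp\sqrt n$ of Portnoy (1988); see Sur, Chen and Cand\`es (2019) for the likelihood ratio in proportional dimension. For a known model and identically distributed data, the jackknife moves the barrier to $n^{2/3}$ (Lin et al., 2024). We borrow the idea of estimating higher Taylor terms by products of independent estimates from work on functional estimation (Robins et al., 2008; Koltchinskii and Li, 2023); see also Bonhomme, Jochmans and Weidner (2024) for panel data. Three obstacles are particular to our problem. The model is unknown, there is no unbiased estimate to start from, and preliminary fits need not be accurate at every observation. We overcome them with a clipped correction. It is a contraction in the Euclidean norm, so it can be applied recursively with a model search at every stage.

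Section~\ref{sec:set} describes the problem. Section~\ref{sec:gic} studies the ordinary criterion, and Section~\ref{sec:main} gives the corrected criterion and the main theorem. Section~\ref{sec:ex} works out examples. Conditions and intermediate results are in Section~\ref{sec:tech}, and proofs are in the Appendix.

\section{Generalized Linear Regression and the Information Criterion}\label{sec:set}

We observe independent responses $Y_1,\dots,Y_n$ with densities $\exp\{y\theta_{0i}-b(\theta_{0i})+c(y)\}$, where $\theta_0=X\beta_0$. The $n\times p$ design $X$ is fixed. Its rows are $x_i^T$, its columns have Euclidean norm $\sqrt n$, and $\max_{ij}|x_{ij}|\le M$. We assume $p\ge n$ throughout. Write $\alpha_0=\supp(\beta_0)$, $s=|\alpha_0|$ and $\bmin=\min_{j\in\alpha_0}|\beta_{0j}|$. All of these may change with $n$.

Conditions \ref{c:b}--\ref{c:w} in Section~\ref{sec:tech} require that $b$ be smooth, that the eigenvalues of all submodels of size at most $K$ be bounded above and below, and that the errors be sub-Gaussian.

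Up to an additive constant, the deviance of a model $\alpha\subseteq\{1,\dots,p\}$ and its criterion are
\begin{equation}\label{eq:gic}
D(\alpha)=2\inf_{\supp(\beta)\subseteq\alpha}\sum_{i=1}^n\{b(x_i^T\beta)-Y_ix_i^T\beta\},
\qquad \GIC(\alpha)=D(\alpha)+a_n|\alpha|.
\end{equation}
Apart from a factor $n$, this is the proxy criterion on which the analysis of Fan and Tang (2013) rests, and it includes the extended BIC of Chen and Chen (2012). It equals the criterion evaluated at a penalized estimate whenever the penalty leaves the selected coefficients unshrunken. Our statements about the GIC refer to (\ref{eq:gic}).

For lower bounds we treat $s$, $K$ and $M$ as given sequences. A design is \emph{admissible} if it is standardized, has entries bounded by $M$, and satisfies Condition~\ref{c:x} with $c_1=1/2$. For a fixed $R>0$, let
\[
\mathcal B(\ub)=\{\beta:\ |\supp(\beta)|\le s,\ \ |\beta_j|\ge\ub\text{ for all }j\in\supp(\beta),\ \ \|X\beta\|_\infty\le R\}.
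\]
This class contains models of size $s$ only if $\ub=O(s^{-1/2})$, so we consider $\ub\le cs^{-1/2}$.

\section{Asymptotic Properties of the GIC}\label{sec:gic}

\subsection{A Sufficient Penalty}

\begin{theorem}\label{t:up}
Assume Conditions \ref{c:b}--\ref{c:w} with $K\ge2s$. There is a constant $C$ such that, if
\[
a_n\ge C\log p,\qquad B_n=o(a_n),\qquad n\bmin^2\ge Ca_n,
\]
then with probability tending to one, $\alpha_0$ is the unique minimizer of the GIC among models of size at most $K/2$. If $b$ is quadratic, the requirement $B_n=o(a_n)$ can be dropped.
\end{theorem}

To see where $B_n$ comes from, let $N$ be the leading error in the linear predictor fitted on $\alpha_0$. The residual of observation $i$ contains the term $b'''(\theta_{0i})N_i^2/2$, whose mean is proportional to the leverage of that observation. The leverages sum to $s$, and each is at most of order $\min\{1,sM^2/n\}$. So the residuals contain a systematic component with squared norm up to $B_n$, and a spurious covariate may be aligned with it.

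\subsection{The Bias Barrier}

The next theorem shows that this does happen. It applies to any non-Gaussian family whose cumulant function is finite on a neighborhood of $[-R,R]$. The deviance is computed with any $b$ that satisfies Condition~\ref{c:b} and equals the cumulant function on $[-R,R]$. For logistic regression the usual deviance is also allowed.

\begin{theorem}\label{t:gic}
For such a family there are constants $c>0$ and $M_0\ge2$ with the following property. If $2\le s<K$, $K\log p=o(n)$ and $M\ge M_0$, there are admissible designs for which both statements below hold.
\begin{itemize}
\item[a)] For some $\beta_0\in\mathcal B(cs^{-1/2})$, with probability tending to one,
\[
\max_{j\notin\alpha_0}\{D(\alpha_0)-D(\alpha_0\cup\{j\})\}\ge c(\log p+B_n).
\]
\item[b)] Let $\ub\le cs^{-1/2}$ and $n\ub^2=o(\log p+B_n)$. For every sequence $a_n$ there is $\beta_0\in\mathcal B(\ub)$ such that, with probability tending to one, a single addition to or deletion from $\alpha_0$ lowers the GIC.
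\end{itemize}
\end{theorem}

Two consequences concern Fan and Tang (2013). First, the rate $\sqrt{\log p}$ for bounded responses in part a) of their Theorem~2 is not correct. The proof of their Lemma~3 applies Hoeffding's inequality to a decoupled bilinear form whose summands are not independent. Second, their recommended $a_n=(\log\log n)\log p$ is valid in the range of $s$ that they consider, by Theorem~\ref{t:up}. It can fail, even with bounded covariates, once $s$ is of larger order than $\sqrt{na_n}$. By part b), a larger penalty does not restore the optimal signal strength.

\section{Consistent Selection with a Corrected GIC}\label{sec:main}

\subsection{The Corrected Deviance}

Write $\psi=b'$. Fix $\zeta\in(0,1)$ and set
\[
m=\lceil2/\zeta\rceil,\qquad \eps=n^{-\zeta/3},\qquad [t]=\max\{-\eps,\min(t,\eps)\}.
\]
Given preliminary values $z=(z_0,\dots,z_m)$ for a linear predictor, define
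\begin{align}
\psi(t;z)=\psi(t)&-\big\{\psi(z_0+[t-z_0])-\psi(z_0)-\psi'(z_0)[t-z_0]\big\}\nonumber\\
&+\sum_{r=2}^m\frac{\psi^{(r)}(z_0)}{r!}\prod_{l=1}^r[z_l-z_0].\label{eq:psi}
\end{align}
The term in braces removes the curvature of $\psi$ within distance $\eps$ of $z_0$, so the new mean function is exactly linear in $t$ there. The sum puts that curvature back, using $z_1,\dots,z_m$ in place of $t$. No $z_l$ with $l\ge1$ is multiplied by itself.

For a set $I$ of observations and preliminary vectors $z_0,\dots,z_m\in\R^n$, let
\begin{equation}\label{eq:loss}
L_I(\theta;z)=\sum_{i\in I}\Big\{\int_0^{\theta_i}\psi(t;z_{0i},\dots,z_{mi})\,dt-Y_i\theta_i\Big\}.
\end{equation}
This is convex in $\theta$. The \emph{corrected GIC} of a model $\alpha$ is
\[
2\min_{\supp(\beta)\subseteq\alpha}L_I(X\beta;z)+a_n|\alpha|.
\]

\subsection{The Procedure and the Main Result}

Given a criterion with penalty $a$, a \emph{stepwise search} repeatedly makes any single addition or deletion that lowers the criterion by at least $a/2$. A model is \emph{terminal} if no such move exists. The search returns the terminal model that it reaches and the coefficient vector fitted on it. The procedure has three steps.

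\begin{enumerate}
\item Let $l\ge0$ be the smallest integer for which the empty model is terminal for (\ref{eq:gic}) with penalty $2^la_n$. Run the search with penalties $2^la_n,2^{l-1}a_n,\dots,a_n$, starting from the empty model and then from each previous result. Call the final result $(\widetilde\alpha,\widetilde\beta)$. If $|\widetilde\alpha|\le\log p$, return it and stop.
\item Take the complete tree with $m$ levels in which every node other than a leaf has $m+1$ children, numbered $0,\dots,m$. Let $F$ be the number of its nodes. Assign each observation independently and uniformly to a node, and let $I_v$ be the set assigned to $v$.
\item Work from the leaves to the root. At node $v$, let $z_0,\dots,z_m$ be the vectors $X\widehat\beta$ fitted at its children; at a leaf, let them all equal $X\widetilde\beta$. Run the search from $\widetilde\alpha$ on the corrected GIC with $I=I_v$. Return the result $(\widehat\alpha,\widehat\beta)$ at the root.
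\end{enumerate}

\begin{theorem}\label{t:main}
Assume Conditions \ref{c:b}--\ref{c:w}. There is a constant $C_*$, depending only on $\zeta$ and the constants in those conditions, such that if
\[
sM^2\le n^{1-\zeta},\qquad K\ge C_*(s+1),\qquad C_*\log p\le a_n\le n\bmin^2/C_*,
\]
then, uniformly over all such designs and coefficients,
\[
P\Big(\widehat\alpha=\alpha_0\ \text{ and }\ \|\widehat\beta-\beta_0\|_\infty\le C_*\sqrt{(\log p)/n}\Big)\to1.
\]
With probability tending to one, every search in the procedure makes at most $C_*(s+1)$ moves.
\end{theorem}

A move requires at most $p$ strongly convex fits of dimension at most $K$. The number of searches is $F+O(\log(2+\|Y-b'(0)\mathbf 1\|))$. The procedure therefore uses polynomially many convex fits.

When $p$ grows exponentially, Condition~\ref{c:x} already forces $s=O(n/\log p)$, and the first requirement of Theorem~\ref{t:main} disappears.

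\begin{corollary}\label{cor}
Assume Conditions \ref{c:b}--\ref{c:w}, $\log p\ge n^\kappa$ for some $\kappa\in(0,1)$, and $M\le n^{\kappa/4}$. Take $\zeta=\kappa/3$. If $K\ge C_*(s+1)$ and $C_*\log p\le a_n\le n\bmin^2/C_*$, then $P(\widehat\alpha=\alpha_0)\to1$.
\end{corollary}

The choice $a_n=(\log\log n)\log p$ avoids the unknown $C_*$ in both results, at the cost of a factor $\log\log n$ in the signal strength. The results also solve the tuning problem for any penalty function: pick a tuning parameter whose model is $\widehat\alpha$. This succeeds with probability tending to one whenever the path contains $\alpha_0$ with probability tending to one.

\subsection{The Limit for All Methods}

Both the signal strength and the sparsity exponent in Theorem~\ref{t:main} are optimal.

\begin{theorem}\label{t:low}
Consider logistic regression with $1\le s<K$, $K\log p=o(n)$ and $M\ge1$. There is $c>0$, depending only on $R$, with the following property. Suppose that $\ub\le cs^{-1/2}$ and that either
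\[
\text{a) }\ n\ub^2\le c\log p,\qquad\text{or}\qquad\text{b) }\ sM^2\ge4n\ \text{ and }\ n\ub^2\le cs.
\]
Then there are admissible designs for which every estimator $\widehat\alpha$, randomized or not, satisfies
\[
\sup_{\beta_0\in\mathcal B(\ub)}P(\widehat\alpha\ne\alpha_0)\ge\tfrac12-o(1).
\]
\end{theorem}

Part a) is the usual Fano bound. Part b) rests on a failure of identification of the kind known for short binary panels (Chamberlain, 2010).

\section{Examples}\label{sec:ex}

\subsection{Logistic Regression}

Following Fan and Tang, let $\log p\asymp n^\kappa$ and $M=M_0n^{1/2-\tau}$ with $0<\tau\le1/2$. Let $s=\lceil n^\nu\rceil$ and $K\asymp s\log n$, where $\kappa,\nu>0$ and $\kappa+\nu<1$. Let $n\ub^2=n^r$ with $r<1-\nu$. Theorems \ref{t:up}--\ref{t:low} give the critical values of $r$ below. Consistency, uniformly over admissible designs and over $\mathcal B(\ub)$, is attainable above the critical value and unattainable below it.

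\begin{center}
\begin{tabular}{llcc}
\hline
Phase & Range & GIC with the best $a_n$ & Best method\\
\hline
I & $\nu\le\max\{\kappa,\ \tau+\kappa/2\}$ & $\kappa$ & $\kappa$\\
II & $\tau+\kappa/2<\nu<2\tau$ & $2\nu-2\tau$ & $\kappa$\\
III & $\nu\ge2\tau$ and $\nu>\kappa$ & $\nu$ & $\nu$\\
\hline
\end{tabular}
\end{center}

The bias is negligible in phase I, removable in phase II, and irremovable in phase III. Bounded covariates correspond to $\tau=1/2$, where phase III is empty. For instance, let $s\asymp n^{0.8}$ and $\log p\asymp n^{0.1}$. The GIC would need $n\ub^2$ of order $n^{0.6}$, while a bounded linear predictor allows at most order $n^{0.2}$. The corrected criterion needs only order $n^{0.1}$.

\subsection{Other Responses}

The proof of Theorem~\ref{t:main} uses only the mean relation $EY_i=b'(\theta_{0i})$ and Conditions \ref{c:b}--\ref{c:w}. This makes the tails of an exponential family irrelevant. Suppose that all $\theta_{0i}$ lie in a known compact interval in the interior of the natural parameter space. Replace $Y_i$ by $\arctan Y_i$. Its mean is a smooth function of $\theta$ with derivative $\mathrm{Cov}_\theta(Y,\arctan Y)>0$, and the new errors are bounded. After this mean function is extended outside the interval as in Section~\ref{sec:tech}, Theorem~\ref{t:main} applies. In particular it covers Poisson, negative binomial and gamma responses.

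Phase III does depend on the response distribution. Suppose that $Y_i$ has a density on $\R$ and that $-c''(y)$ lies between two positive constants. Integration by parts gives $E\{-c'(Y_i)\}=\theta_{0i}$ (Hudson, 1978). The centered variable is sub-Gaussian, being a Lipschitz function of a strongly log-concave one. The quadratic case of Theorem~\ref{t:up}, applied to $-c'(Y_i)$, then gives the threshold $\log p$ for all $s$ and $M$. In this sense binary responses are harder than these unbounded ones.

Our results concern rates. The constants $F$ and $C_*$ grow quickly as $\zeta$ decreases, and we make no claim about performance at moderate sample sizes. We also do not locate the transition within the window $sM^2=n^{1-o(1)}$.

\section{Technical Conditions and Intermediate Results}\label{sec:tech}

\begin{condition}\label{c:b}
The function $b$ is infinitely differentiable on $\R$, with $c_0\le b''\le1/c_0$ for some $c_0>0$. Each derivative of order at least three is bounded.
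\end{condition}

\begin{condition}\label{c:x}
For some $c_1>0$ and all $|\alpha|\le K$, the eigenvalues of $n^{-1}X_\alpha^TX_\alpha$ lie in $[c_1,1/c_1]$.
\end{condition}

\begin{condition}\label{c:w}
The errors $W_i=Y_i-b'(\theta_{0i})$ are independent, and $Ee^{tW_i}\le e^{\sigma^2t^2/2}$ for all $t$ and some constant $\sigma$.
\end{condition}

Apart from the additional derivatives, these are the curvature, eigenvalue and tail conditions of Fan and Tang (2013). The logistic function $b$ does not have $b''\ge c_0$ on the whole line. When $\|\theta_0\|_\infty\le R$, we leave $b$ unchanged on $[-R,R]$ and continue $b''$ as a smooth positive function that is constant outside a larger interval. This preserves $EY_i=b'(\theta_{0i})$, and our upper bounds refer to this version of $b$.

From now on let $U=X/\sqrt n$, with unit columns $u_j$, and let $\gamma=\sqrt n\beta$, so that $X\beta=U\gamma$. Let $U_0$ consist of the columns in $\alpha_0$, let $P_0$ be the projection onto their span, and put $h=sM^2/n$. Condition~\ref{c:x} gives
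\begin{equation}\label{eq:lev}
(P_0)_{ii}\le\min\{1,h/c_1\},\qquad \sum_i(P_0)_{ii}=s.
\end{equation}
The norm $\|\cdot\|$ is Euclidean, and $C$ and $c$ denote positive constants that may change between occurrences. For an integer $k$ with $s+k\le K$ and a constant $\mu>0$, we say that a set $I$ of observations is \emph{$(k,\mu)$-regular} if
\begin{equation}\label{eq:reg}
c_0\sum_{i\in I}(Ud)_i^2\ge\mu\|d\|^2\quad\text{whenever }|\supp(d)\setminus\alpha_0|\le k.
\end{equation}

The first proposition is deterministic. It says that the error of a stepwise search is proportional to a perturbation of the gradient. The argument is of the type used for forward--backward greedy methods (Zhang, 2011; Jalali, Johnson and Ravikumar, 2011).

\begin{proposition}\label{p:search}
Let $I$ be $(k,\mu)$-regular and $f(\gamma)=\sum_{i\in I}L_i((U\gamma)_i)$, where all difference quotients of each $L_i'$ lie in $[c_0,1/c_0]$. Let $G(\alpha)=2\min_{\supp(\gamma)\subseteq\alpha}f(\gamma)+a|\alpha|$. Suppose that $\supp(\gamma^*)\subseteq\alpha_0$ and
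\[
\nabla f(\gamma^*)=g+U^Te,\qquad g_j=0\ \text{ for }j\in\alpha_0.
\]
There are constants $A$ and $C$, depending only on $\mu,c_0,c_1$, such that the following hold when $a\ge A\|g\|_\infty^2$. Put
\[
w=\#\{j\in\alpha_0:(\gamma_j^*)^2<Aa\},\qquad\omega=\|e\|^2+aw.
\]
\begin{itemize}
\item[a)] If $|\alpha\setminus\alpha_0|\le k$, then $G(\alpha)\ge2f(\gamma^*)+as+\frac a2|\alpha\triangle\alpha_0|-C\omega$.
\item[b)] If $\alpha$ is also terminal, its fit $\widehat\gamma$ satisfies $\|\widehat\gamma-\gamma^*\|^2+a|\alpha\triangle\alpha_0|\le C\omega$.
\item[c)] Let $\supp(\gamma')\subseteq\alpha'$ and $\Phi=\|\gamma'-\gamma^*\|^2+a|\alpha'\setminus\alpha_0|$. If $k\ge1+C(\Phi+\omega)/a$, a search started at $\alpha'$ makes at most $C(\Phi+\omega)/a$ moves and ends at a model to which b) applies.
\end{itemize}
\end{proposition}

Our assumptions do not imply Condition~\ref{c:x} on a random subset of the observations. The next result gives it for the models that the search can reach.

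\begin{proposition}\label{p:fold}
Assume Condition~\ref{c:x} with $K\ge3s$. Let $s>\log p$, $h\le n^{-\zeta}$, $k=\lfloor s/\log p\rfloor+1$ and $\mu=c_0c_1/(2F)$. With probability tending to one, every $I_v$ is $(k,\mu)$-regular.
\end{proposition}

The last proposition constructs reference fits at the nodes. They use the true parameter and serve only in the proof.

\begin{proposition}\label{p:ref}
Assume Conditions \ref{c:b}--\ref{c:w} and the hypotheses of Proposition~\ref{p:fold}, and fix a partition for which its conclusion holds. There are random vectors $\gamma_v^*$, supported in $\alpha_0$, with the following property. At node $v$, let $z_0^*,\dots,z_m^*$ be the vectors $U\gamma^*$ of its children, or $\theta_0$ if $v$ is a leaf. With probability tending to one, uniformly over such partitions, every $v$ satisfies
\[
\nabla_\gamma L_{I_v}(U\gamma;z^*)\big|_{\gamma=\gamma_v^*}=g_v+U^Te_v,
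\]
where $g_v$ vanishes on $\alpha_0$ and
\[
\|g_v\|_\infty+\|\gamma_v^*-\gamma_0\|_\infty\le C\sqrt{\log p},\qquad
\|\gamma_v^*-\gamma_0\|^2\le Cs,\qquad \|e_v\|\le C\sqrt n\,\eps^{m+1}.
\]
\end{proposition}

\section{Appendix}

\subsection{Lemmas}

Call a random vector $\xi$ \emph{$\varsigma$-sub-Gaussian} if $Ee^{u^T\xi}\le e^{\varsigma^2\|u\|^2/2}$ for all $u$. If $\xi$ also lies in a fixed subspace of dimension $q$, then the Chernoff bound and a $1/2$-net give
\begin{equation}\label{eq:sg}
P(|u^T\xi|>\varsigma\|u\|t)\le2e^{-t^2/2},\qquad P\big(\|\xi\|^2>C\varsigma^2(q+t)\big)\le e^{-t}.
\end{equation}

\begin{lemma}\label{l:psi}
Under Condition~\ref{c:b}, all difference quotients of $t\mapsto\psi(t;z)$ lie in $[c_0,1/c_0]$. Moreover, for all $t$, $z$ and $z'$,
\[
|\psi(t;z)-\psi(t;z')|\le C\eps\sum_{l=0}^m|z_l-z_l'|.
\]
\end{lemma}

\begin{proof}
The function is continuous in $t$. Its derivative is $\psi'(z_0)$ for $|t-z_0|<\eps$ and $\psi'(t)$ for $|t-z_0|>\eps$. This proves the first claim.

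For $|d|\le\eps$, both partial derivatives of $(z_0,d)\mapsto\psi(z_0+d)-\psi(z_0)-\psi'(z_0)d$ are bounded by $C\eps$, and clipping is $1$-Lipschitz. Each term of the sum in (\ref{eq:psi}) is a bounded Lipschitz function of $z_0$ times at least two Lipschitz factors bounded by $\eps$. This proves the second claim.
\end{proof}

\begin{lemma}\label{l:design}
Let $K\log p=o(n)$. Take at most $K$ orthogonal columns of norm $\sqrt n$, and complete them to $p$ columns using independent random signs. With probability tending to one, Condition~\ref{c:x} holds with $c_1=1/2$.
\end{lemma}

\begin{proof}
Split the design as $(X_1,X_2)$, with $X_2$ random, and a fixed unit vector as $d=(d_1,d_2)$. Then
\[
n^{-1}\|Xd\|^2-1=2n^{-1}(X_1d_1)^TX_2d_2+\big(n^{-1}\|X_2d_2\|^2-\|d_2\|^2\big).
\]
By the inequalities of Hoeffding and Bernstein, this exceeds $1/4$ in absolute value with probability at most $4e^{-cn}$. Take a union bound over $1/4$-nets of the unit spheres of all supports of size $K$. These have at most $(9p)^K$ points in total. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net.
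\end{proof}

\subsection{Proof of Proposition \ref{p:search}}

Take $A=\max\{8/\mu,\ 8/(c_0\mu^2)\}$. For a model $\alpha$ write $k_+=|\alpha\setminus\alpha_0|$ and $k_-=|\alpha_0\setminus\alpha|$. If $k_+\le k$, $\supp(\gamma)\subseteq\alpha$ and $d=\gamma-\gamma^*$, then
\begin{equation}\label{eq:lin}
|\nabla f(\gamma^*)^Td|\le\big(\sqrt{ak_+/A}+\|e\|/\sqrt{c_1}\big)\|d\|,\qquad \|d\|^2\ge Aa(k_--w)_+.
\end{equation}

a) By (\ref{eq:reg}) and (\ref{eq:lin}),
\begin{align*}
2f(\gamma)-2f(\gamma^*)&\ge\mu\|d\|^2+2\nabla f(\gamma^*)^Td
\ge\frac\mu2\|d\|^2-\frac{4ak_+}{\mu A}-\frac{4\|e\|^2}{\mu c_1}\\
&\ge\frac{3a}2(k_--w)-\frac a2k_+-C\|e\|^2.
\end{align*}
Add $a(|\alpha|-s)=a(k_+-k_-)$ and minimize over $\gamma$.

b) The gradient $\nabla f(\widehat\gamma)$ vanishes on $\alpha$, and the curvature of $f$ along any coordinate is at most $1/c_0$. Adding $j$ therefore lowers $2\min f$ by at least $c_0\{\partial_jf(\widehat\gamma)\}^2$. Deleting $j$ raises it by at most $\widehat\gamma_j^2/c_0$. Since $\alpha$ is terminal,
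\begin{equation}\label{eq:term}
\{\partial_jf(\widehat\gamma)\}^2\le\frac{3a}{2c_0}\quad(j\notin\alpha),\qquad
\widehat\gamma_j^2\ge\frac{c_0a}2\quad(j\in\alpha).
\end{equation}
With $d=\widehat\gamma-\gamma^*$, (\ref{eq:reg}) gives
\[
\mu\|d\|^2\le\{\nabla f(\widehat\gamma)-\nabla f(\gamma^*)\}^Td
=\sum_{j\in\alpha_0\setminus\alpha}\partial_jf(\widehat\gamma)d_j-\sum_{j\in\alpha\setminus\alpha_0}g_jd_j-e^TUd.
\]
At most $w$ terms of the first sum have $d_j^2<Aa$, and each of these is at most $Ca$. By (\ref{eq:term}), every other term of the two sums is at most $\{2/(c_0A)\}^{1/2}d_j^2\le\mu d_j^2/2$ in absolute value. Hence
\[
\frac\mu2\|d\|^2\le Caw+\|e\|\|d\|/\sqrt{c_1},
\]
so $\|d\|^2\le C\omega$. Finally, $ak_+\le2\|d\|^2/c_0$ by (\ref{eq:term}), and $ak_-\le aw+\|d\|^2/A$ by (\ref{eq:lin}).

c) We may take $C\ge1$, so that $|\alpha'\setminus\alpha_0|\le k-1$. The upper curvature bound and (\ref{eq:lin}) give
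\[
G(\alpha')\le2f(\gamma^*)+as+C'(\Phi+\omega).
\]
The criterion decreases along the search. By a), any visited model with $k_+\le k$ therefore has $k_+\le C(\Phi+\omega)/a\le k-1$, so its successor also has $k_+\le k$. By induction a) applies to every visited model. The total decrease of $G$ is thus at most a constant multiple of $\Phi+\omega$, and each move lowers $G$ by at least $a/2$.\qed

\subsection{Proof of Proposition \ref{p:fold}}

We adapt the chaining argument of Rudelson and Vershynin (2008). Fix $v$ and define
\[
\mathcal T=\{Ud:\|d\|\le1,\ |\supp(d)\setminus\alpha_0|\le k\},\qquad
Z_t=\sum_i\big(1\{i\in I_v\}-1/F\big)t_i^2.
\]
Every $t\in\mathcal T$ has $\|t\|\le c_1^{-1/2}$. With squares taken coordinatewise, $\|t^2-t'^2\|\le C\|t-t'\|_\infty$. By Hoeffding's inequality, $Z$ has sub-Gaussian increments for the metric $C\|\cdot\|_\infty$. Also $|Z_t-Z_{t'}|\le C\sqrt n\|t-t'\|_\infty$ always holds, and $Z_0=0$.

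We bound covering numbers by Maurey's method. Consider the symmetric convex hull of $q$ vectors in $\R^n$, each with supremum norm at most $\ell$. Sample signed vertices at random and apply Hoeffding's inequality in each coordinate. For $\eta\le\ell$, this shows that each point of the hull is within $\eta$, in supremum norm, of an average of $\lceil3\ell^2\eta^{-2}\log(2n)\rceil$ signed vertices. For $\eta>\ell$ the origin suffices. The logarithm of the covering number is therefore at most $C\ell^2\eta^{-2}\log n\log(2q)$.

Now $\mathcal T$ is contained in the sum of the symmetric convex hulls of $\{\sqrt s\,u_j:j\in\alpha_0\}$ and $\{\sqrt k\,u_j:j\le p\}$. Since $k\log p\le2s$,
\[
\log N(\mathcal T,\|\cdot\|_\infty,\eta)\le\frac{CM^2\log n}{n\eta^2}\{s\log(2s)+k\log(2p)\}\le\frac{Ch\log^2n}{\eta^2}.
\]
Dudley's bound, with the chaining stopped at scale $1/n$, gives
\[
E\sup_{t\in\mathcal T}|Z_t|\le Cn^{-1/2}+C\sqrt h\log^2n\to0.
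\]
So with probability tending to one, $\sum_{i\in I_v}(Ud)_i^2\ge c_1/F-c_1/(2F)$ for all unit vectors $d$ under consideration. The number $F$ of nodes is fixed.\qed

\subsection{Proof of Proposition \ref{p:ref}}

Products and scalar functions of vectors are taken coordinatewise. We construct $\gamma_v^*$ and $N_v=U(\gamma_v^*-\gamma_0)$ from the leaves upward. At node $v$, let $N_0,\dots,N_m$ be the corresponding vectors of its children, or zero at a leaf. Thus $z_l^*=\theta_0+N_l$. For $1\le l\le m$ put
\[
\Gamma_l=\sum_{r=\max(l,2)}^m\frac{\psi^{(r)}(z_0^*)}{r!}\,[-N_0]^{r-l}\prod_{j=1}^{l-1}[N_j-N_0].
\]
This depends only on $N_0,\dots,N_{l-1}$. Each term has $r-1\ge1$ clipped factors, so $\|\Gamma_l\|_\infty\le C\eps$. Define
\[
\Xi=1_{I_v}\Big(W-\sum_{l=1}^m\Gamma_lN_l\Big),\qquad H=\mathrm{diag}\{1_{I_v}\psi'(z_0^*)\},
\]
and
\begin{equation}\label{eq:ref}
(\gamma_v^*-\gamma_0)_{\alpha_0}=(U_0^THU_0)^{-1}U_0^T\Xi,\qquad g_v=U^T(HN_v-\Xi).
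\end{equation}
By regularity, the smallest eigenvalue of $U_0^THU_0$ is at least $\mu$. By construction $g_v$ vanishes on $\alpha_0$.

\medskip\noindent\emph{Fluctuations.}
We show by induction on the level that $N_v$ is $C$-sub-Gaussian and depends only on the errors assigned to the subtree of $v$. The second assertion is clear from the definition. Applied to the children, it shows that $N_0,\dots,N_m$ and $W_{I_v}$ are independent.

Suppose that the vectors of the children are $\varsigma$-sub-Gaussian. Condition on $N_0$, and integrate out $W_{I_v}$ and then $N_m,N_{m-1},\dots,N_1$ in that order. When $N_l$ is integrated, the coefficients $\Gamma_1,\dots,\Gamma_l$ are fixed. Hence
\[
E(e^{u^T\Xi}\mid N_0)\le\exp\{(\sigma^2+Cm\eps^2\varsigma^2)\|u\|^2/2\}.
\]
The matrix $H$ is a function of $N_0$. So, given $N_0$, each of $N_v$, $\gamma_v^*-\gamma_0$ and $g_{vj}$ is the image of $\Xi$ under a fixed linear map of bounded norm. They are all $C$-sub-Gaussian, since the number of levels is fixed.

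The bounds on $g_v$ and $\gamma_v^*-\gamma_0$ now follow from (\ref{eq:sg}), a union bound over $j\le p$, and $s>\log p$. Since $N_v=P_0N_v$, (\ref{eq:lev}) and (\ref{eq:sg}) also give
\[
P(\|N_v\|_\infty>\eps/2)\le2n\exp(-c\eps^2/h)\le2n\exp(-cn^{\zeta/3})\to0.
\]

\medskip\noindent\emph{The gradient.}
Suppose that $\|N_v\|_\infty\le\eps/2$ at every node. Then no clipping is active in $\Gamma_l$ or in $\psi(\theta_0+N_v;z^*)$. Let $\delta=\theta_0-z_0^*=-N_0$. The telescoping identity
\[
\prod_{l=1}^r(\delta+N_l)-\delta^r=\sum_{l=1}^rN_l\,\delta^{r-l}\prod_{j=1}^{l-1}(\delta+N_j)
\]
and definition (\ref{eq:psi}) give
\[
\psi(\theta_0+N_v;z^*)=\sum_{r=0}^m\frac{\psi^{(r)}(z_0^*)}{r!}\delta^r+\psi'(z_0^*)N_v+\sum_{l=1}^m\Gamma_lN_l.
\]
By Taylor's theorem, the first sum is within $C\eps^{m+1}$ of $\psi(\theta_0)$ in every coordinate. Therefore
\[
1_{I_v}\{\psi(\theta_0+N_v;z^*)-Y\}=HN_v-\Xi+e_v,\qquad\|e_v\|\le C\sqrt n\,\eps^{m+1}.
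\]
Multiplying by $U^T$ gives the stated gradient.\qed

\subsection{Proof of Theorem \ref{t:up}}

Define $\gamma^*$ and $g$ by (\ref{eq:ref}) with $\Xi=W$ and $H=\mathrm{diag}\{\psi'(\theta_0)\}$, and let $N=U(\gamma^*-\gamma_0)$. The gradient at $\gamma^*$ of the loss $f$ in (\ref{eq:gic}) is $g+U^Te$, where
\[
e_i=\psi(\theta_{0i}+N_i)-\psi(\theta_{0i})-\psi'(\theta_{0i})N_i.
\]
We have $|e_i|\le CN_i^2$, and $e=0$ if $b$ is quadratic. The vector $N=P_0N$ is $C$-sub-Gaussian, so (\ref{eq:lev}) gives
\[
E\|e\|^2\le C\sum_i(P_0)_{ii}^2\le CB_n.
\]
Thus $\|e\|^2=o_p(a_n)$. By (\ref{eq:sg}), $\|g\|_\infty+\|\gamma^*-\gamma_0\|_\infty\le C\sqrt{\log p}$ with probability tending to one.

The full sample is $(K-s,c_0c_1)$-regular. If the constant in the theorem is large, Proposition~\ref{p:search}a) applies with $w=0$. Since $\GIC(\alpha_0)\le2f(\gamma^*)+a_ns$, we obtain
\[
\GIC(\alpha)-\GIC(\alpha_0)\ge\tfrac12a_n|\alpha\triangle\alpha_0|-C\|e\|^2
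\]
simultaneously for all $|\alpha|\le K/2$.\qed

\subsection{Proof of Theorem \ref{t:gic}}

\noindent\emph{The design.}
The cumulant function is analytic and not quadratic, so $b'''(\vartheta)\ne0$ for some $\vartheta\in(0,R)$. Let $T=\max\{T_0,\lceil4n/(sM^2)\rceil\}$ for a large constant $T_0$. Then $s/T\ge cB_n$. Form $s-1$ blocks of $2T$ observations each. They contain $n_1=2T(s-1)$ observations in total, and $n_2=n-n_1$ remain. Since $n_1/n\le8/M_0^2+o(1)$, this ratio is as small as we wish if $M_0$ is large.

Let $Q$ have $s$ orthonormal columns. The first is $n^{-1/2}\mathbf 1$. Each block contributes one column, equal to $(2T)^{-1/2}$ on its first half, $-(2T)^{-1/2}$ on its second half, and zero elsewhere. Let $O$ be the discrete cosine matrix of order $s$. It is orthogonal, its first row is constant and positive, and its entries are at most $\sqrt{2/s}$ in absolute value. The first $s$ columns of $X$ are $\sqrt n\,QO$. Column $s+1$ equals $\sqrt{n_2/n_1}$ on the blocks and $-\sqrt{n_1/n_2}$ elsewhere.

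These $s+1$ columns are orthogonal, have norm $\sqrt n$, and have entries bounded by $1+\sqrt{n/(sT)}\le M$. Complete the design as in Lemma~\ref{l:design}. Write $\bar b=\sup b''$. By passing to subsequences, we may treat the cases $B_n\le\log p$ and $B_n>\log p$ separately.

\medskip\noindent\emph{Part a) when $B_n\le\log p$.}
Take $\beta_0=0$. Then $D(\emptyset)-D(\{j\})\ge(u_j^TW)^2/\bar b$. With probability tending to one, at least $cn$ of the $|W_i|$ exceed $c$. Condition on such a $W$, and divide the observations into $t=\lfloor(\log p)/5\rfloor$ groups, each containing at least $\lfloor cn/t\rfloor$ of these.

For a column of random signs, let $Z$ be the sum of $x_{ij}W_i$ over one group. It is symmetric and $EZ^4\le3(EZ^2)^2$. The Paley--Zygmund inequality gives $P(Z\ge\frac12\sqrt{EZ^2})\ge3/32$. This event occurs in all groups with probability at least $(3/32)^t\ge p^{-1/2}$, and then $u_j^TW\ge c\sqrt t$. There are at least $p/2$ independent random columns, so one of them has this property with probability tending to one. By Fubini's theorem we can fix admissible designs for which the same conclusion holds over $W$ alone.

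\medskip\noindent\emph{Part a) when $B_n>\log p$.}
Here $s/T\to\infty$. Take $\beta_{0j}=\vartheta/\sqrt s$ for $j\le s$ and zero otherwise, so that $\theta_0=\vartheta\mathbf 1$. The true model fits one common intercept and one contrast per block. Adding column $s+1$ gives the blocks an intercept of their own.

Let $\ell_1(t)$ be the log-likelihood of the blocks at intercept $\vartheta+t$, maximized over the contrasts. Let $\ell_2(t)$ be that of the other observations. Normalize both to vanish at zero. Then
\begin{equation}\label{eq:gain}
\tfrac12\{D(\alpha_0)-D(\alpha_0\cup\{s+1\})\}\ge\sup\ell_1-\sup(\ell_1+\ell_2).
\end{equation}

In one block, let $\bar W_+$ and $\bar W_-$ be the mean errors of the two halves, and let $V=\bar W_+-\bar W_-$. At $t=0$ the fitted contrast $\phi$ solves $\psi(\vartheta+\phi)-\psi(\vartheta-\phi)=V$. The residuals of the block sum to
\[
T(\bar W_++\bar W_-)-Tq(V),\qquad q(V)=\psi(\vartheta+\phi)+\psi(\vartheta-\phi)-2\psi(\vartheta).
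\]
(With the usual logistic deviance, $V=\pm1$ gives $\phi=\pm\infty$. We then take limits. Such a block has zero residuals and does not contribute to $\ell_1$.) Monotonicity of $\psi$ gives $|q(V)|\le|V|$. Together with a Taylor expansion at zero, this yields
\[
\Big|q(V)-\frac{b'''(\vartheta)}{4b''(\vartheta)^2}V^2\Big|\le C|V|^3.
\]
Now $EV^2=2b''(\vartheta)/T$ and $E|V|^3\le CT^{-3/2}$. The residual sum of a block therefore has mean $-b'''(\vartheta)/\{2b''(\vartheta)\}+O(T^{-1/2})$ and variance at most $CT$. Let $S$ be the total over the independent blocks. If $T_0$ is large, Chebyshev's inequality gives $cs\le|S|\le Cs$ with probability tending to one.

Holding the contrasts fixed shows that $\ell_1(t)\ge St-\bar bn_1t^2/2$. Hence $\sup\ell_1\ge S^2/(2\bar bn_1)$. Since $\ell_1$ is concave and touches this minorant at zero, also $\ell_1(t)\le St$. Let $S'=O_p(\sqrt n)$ be the sum of the errors outside the blocks. Then
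\[
\sup(\ell_1+\ell_2)\le\sup_t\big[(S+S')t-n_2\{b(\vartheta+t)-b(\vartheta)-b'(\vartheta)t\}\big]\le C(S+S')^2/n
\]
with probability tending to one, because $(S+S')/n_2=o_p(1)$ and $b''(\vartheta)>0$. The constant does not depend on $M_0$. For $n_1/n$ small enough, (\ref{eq:gain}) is therefore at least $S^2/(4\bar bn_1)-O_p(1)$. This exceeds $cs/T$ with probability tending to one.

\medskip\noindent\emph{Part b).}
Let $c$ be the constant in a), taken at most $R$. If $a_n<c(\log p+B_n)$, use the parameter from a), which lies in $\mathcal B(\ub)$. Otherwise let $\beta_0$ have the single nonzero coefficient $\ub$, on a column $j$ of signs. Then
\[
D(\emptyset)-D(\{j\})\le C\{u_j^T(Y-b'(0)\mathbf 1)\}^2=O_p(n\ub^2+1)=o_p(a_n).
\]
The first inequality follows from $b''\ge c_0$. For the usual logistic deviance it follows instead from the bound $4(\pi-1/2)^2$ on the Kullback--Leibler divergence of Bernoulli$(\pi)$ from Bernoulli$(1/2)$. So deleting $j$ lowers the GIC with probability tending to one.\qed

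\subsection{Proofs of Theorem \ref{t:main} and Corollary \ref{cor}}

The constants $C$ below do not depend on $C_*$, which is chosen last.

\medskip\noindent\emph{The initial fit.}
Apply Proposition~\ref{p:search} to the full sample, with $k=K-s$ and
\[
\gamma^*=\gamma_0,\qquad g=-U^T(W-P_0W),\qquad e=-P_0W.
\]
By (\ref{eq:sg}), $\|g\|_\infty^2\le C\log p$ and $\|e\|^2\le C(s+\log p)$ with probability tending to one. At every penalty $a\ge a_n$ we then have $\omega\le Ca(s+1)$.

The empty model is terminal at the first penalty, so part b) applies to it. Whenever b) applies at penalty $2a$, the next search starts with $\Phi\le Ca(s+1)$. Since $K\ge C_*(s+1)$, part c) shows that this search makes at most $C(s+1)$ moves and that b) applies at penalty $a$. The constants do not accumulate, because the bound in b) does not involve the starting point. At $a=a_n$ we have $w=0$. With $\widetilde\gamma=\sqrt n\widetilde\beta$, this gives
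\begin{equation}\label{eq:init}
\|\widetilde\gamma-\gamma_0\|^2+a_n|\widetilde\alpha\triangle\alpha_0|\le C(s+\log p).
\end{equation}

For $C_*$ large, (\ref{eq:init}) implies $|\widetilde\alpha\triangle\alpha_0|\le(s+\log p)/(4\log p)$. If $s\le2\log p$, then $\widetilde\alpha=\alpha_0$ and $\|\widetilde\gamma-\gamma_0\|^2\le C\log p$. If $s>2\log p$, then $|\widetilde\alpha|\ge s/2>\log p$. So the conclusion holds whenever the procedure stops in Step~1, and it does stop there if $s\le\log p$. It remains to analyze Steps 2 and 3 when $s>\log p$.

\medskip\noindent\emph{The recursion.}
Work on the intersection of (\ref{eq:init}) and the events of Propositions \ref{p:fold} and \ref{p:ref}. The rest of the argument is deterministic, so the dependence of $\widetilde\gamma$ on the whole sample is harmless. Number the levels from $1$ at the leaves to $m$ at the root. Let $\widehat\gamma_v$ be the fit at $v$, and put
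\[
\Delta_0=\|U(\widetilde\gamma-\gamma_0)\|\le C\sqrt s,\qquad
\Delta_t=\max_{v\text{ at level }t}\|U(\widehat\gamma_v-\gamma_v^*)\|.
\]
At a node $v$ of level $t$, the actual and reference preliminary vectors satisfy $\|z_l-z_l^*\|\le\Delta_{t-1}$. By Lemma~\ref{l:psi} and Proposition~\ref{p:ref}, the gradient of the actual loss at $\gamma_v^*$ is $g_v+U^Te$, where
\begin{equation}\label{eq:pert}
\|e\|\le C\eps\Delta_{t-1}+C\sqrt n\,\eps^{m+1}.
\end{equation}
Note that $\sqrt n\,\eps^m\le n^{-1/6}$. Assume inductively that $\Delta_{t-1}\le C\sqrt s$. Then $\|e\|^2\le s$ for large $n$.

We check the hypotheses of Proposition~\ref{p:search}, with $k$ and $\mu$ from Proposition~\ref{p:fold}. The curvature bounds hold by Lemma~\ref{l:psi}. For $C_*$ large, $a_n\ge A\|g_v\|_\infty^2$ and
\[
\min_{j\in\alpha_0}|\gamma_{vj}^*|\ge\sqrt{C_*a_n}-C\sqrt{\log p}\ge\sqrt{Aa_n},
\]
so $w=0$. Taking $\gamma'=\widetilde\gamma$ gives $\Phi\le Cs$, by (\ref{eq:init}) and Proposition~\ref{p:ref}. Hence, for $C_*$ large,
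\[
1+C(\Phi+\omega)/a_n\le1+\frac{s}{2\log p}\le k.
\]
Parts c) and b) now bound the number of moves and give
\begin{equation}\label{eq:node}
\|\widehat\gamma_v-\gamma_v^*\|^2+a_n|\widehat\alpha_v\triangle\alpha_0|\le C\|e\|^2.
\end{equation}
By Condition~\ref{c:x} and (\ref{eq:pert}),
\[
\Delta_t\le C\eps\Delta_{t-1}+C\sqrt n\,\eps^{m+1},
\]
which continues the induction.

Iterating this inequality and using $s\le n$ gives $\|e\|\le C\sqrt n\,\eps^m\le Cn^{-1/6}$ at the root. Then (\ref{eq:node}) forces $\widehat\alpha=\alpha_0$ for large $n$. Together with Proposition~\ref{p:ref}, it also gives $\sqrt n\|\widehat\beta-\beta_0\|_\infty\le C\sqrt{\log p}$. This proves Theorem~\ref{t:main}.

\medskip\noindent\emph{The corollary.}
Let $q=\lfloor K/2\rfloor$. There are at least $(p/4q)^{q/2}$ subsets of $\{1,\dots,p\}$ of size $q$ whose pairwise intersections have fewer than $q/2$ elements (Foucart and Rauhut, 2013, Lemma 10.12). By Condition~\ref{c:x}, $U$ maps their indicator vectors to points of $\R^n$ with norm at most $\sqrt{q/c_1}$ and mutual distance at least $\sqrt{c_1q}$. Comparing volumes, there are at most $(1+2/c_1)^n$ such points. Since $K\le n$ and $\log p\ge n^\kappa$, it follows that $s\le K\le Cn^{1-\kappa}$. So $sM^2\le n^{1-\kappa/3}$ for large $n$, and Theorem~\ref{t:main} applies.\qed

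\subsection{Proof of Theorem \ref{t:low}}

For a), take an admissible design of signs from Lemma~\ref{l:design}. Consider the $p$ parameters with one nonzero coefficient, equal to $\ub$. Each has Kullback--Leibler divergence at most $n\ub^2/8$ from the null model. By Fano's inequality, the maximal error probability is at least $1-(n\ub^2/8+\log2)/\log p$.

For b), we may assume $s>\log p$, since otherwise a) applies.

\medskip\noindent\emph{One pair of observations.}
Consider two independent binary responses with linear predictors $(t+2w,\ 2t-w)$. Let $\Lambda_w(t)\in\R^5$ list $t$ and the probabilities of the four outcomes. After multiplication by $(1+e^t)(1+e^{2t})$, the components of $\Lambda_0(t)$ are
\[
t(1+e^t)(1+e^{2t}),\quad1,\quad e^t,\quad e^{2t},\quad e^{3t}.
\]
These functions are linearly independent on $[-R/4,R/4]$. So there are points $t^1,\dots,t^5$ in that interval for which the vectors $\Lambda_0(t^j)$ form a basis of $\R^5$.

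Let $\pi_0=\frac1{10}\sum_j(\delta_{t^j}+\delta_{-t^j})$. For small $w$, the system
\[
\sum_j\lambda_j\Lambda_w(t^j)=\int(\Lambda_0-\Lambda_w)\,d\pi_0
\]
has a unique solution, which tends to zero with $w$. Fix $w_1\in(0,R/4]$ so small that all $|\lambda_j|\le1/10$, and let $\pi_1=\pi_0+\sum_j\lambda_j\delta_{t^j}$. This measure is nonnegative and $\int\Lambda_{w_1}d\pi_1=\int\Lambda_0\,d\pi_0$. The last four components of $\Lambda_w$ sum to one, so $\pi_1$ is a probability measure. Both measures have mean zero. The pair of responses has the same law under $(w=0,\ t\sim\pi_0)$ as under $(w=w_1,\ t\sim\pi_1)$.

\medskip\noindent\emph{The design.}
Form $q=s-2$ pairs of observations. Let the first column of $Q$ be the normalized indicator of the other $n-2q$ observations. Each pair contributes one further column, equal to $(1,2)/\sqrt5$ on that pair and zero elsewhere. The first $s-1$ columns of $X$ are $\sqrt n\,QO$, where $O$ is the discrete cosine matrix of order $s-1$. Column $s$ equals $(2,-1)\sqrt{n/(5q)}$ on every pair and zero elsewhere. These columns are orthogonal, have norm $\sqrt n$, and have entries bounded by $2\sqrt{n/s}\le M$. Complete them to an admissible design by Lemma~\ref{l:design}.

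Let the linear predictor be $(t_g+2w,\ 2t_g-w)$ on pair $g$, and $R$ on the other observations. Its supremum norm is $R$, and its coefficients are
\[
\beta_j=R\sqrt{\frac{n-2q}{n(s-1)}}+\sqrt{\frac5n}\sum_{g=1}^qO_{g+1,j}\,t_g\quad(j<s),\qquad
\beta_s=w\sqrt{\frac{5q}n},
\]
with $\beta_j=0$ for $j>s$. Under the first prior, $w=0$ and the $t_g$ are independent with law $\pi_0$. Under the second, $w=w_1$ and they are independent with law $\pi_1$. The two priors give exactly the same distribution of $Y$.

Under either prior, Hoeffding's inequality gives $\max_j|\sum_gO_{g+1,j}t_g|\le R\sqrt{\log s}$ with probability tending to one. Since $s\log s=o(n)$, we then have $\beta_j\ge R/(2\sqrt s)$ for all $j<s$. Under the second prior also $n\beta_s^2=5w_1^2q\ge n\ub^2$, if $c$ is small. So both priors put mass $1-o(1)$ on $\mathcal B(\ub)$. Covariate $s$ is absent under the first and present under the second. The two average error probabilities of any estimator therefore sum to at least one, which proves the claim.\qed

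\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Barber, R. F. and Drton, M. (2015). High-dimensional Ising model selection with Bayesian information criteria. \emph{Electron. J. Statist.} 9, 567--607.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} 95, 759--771.
\item Chen, J. and Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. \emph{Statist. Sinica} 22, 555--574.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
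\item Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. \emph{J. R. Statist. Soc.} B 75, 531--552. arXiv:1605.03321.
\item Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.
\item Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6, 473--484.
\item Jalali, A., Johnson, C. and Ravikumar, P. (2011). On learning discrete graphical models using greedy methods. \emph{Adv. Neural Inf. Process. Syst.} 24.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
\item Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
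\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45, 2455--2482.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 1025--1045.
\item Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175, 487--558.
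\item Wang, H., Li, R. and Tsai, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. \emph{Biometrika} 94, 553--568.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.
\item Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} 57, 4689--4708.
\end{list}

\end{document}
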